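# The Limits of the Reduction to Two Experts in Convex Binary Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalnishkan and Vovk derive the absence of conditional predictive complexity in non-mixable games from a reduction to two experts. We determine when this reduction remains valid for a given pool of experts. Games are binary and convex, and an expert is a fixed sequence of admissible predictions. A pool is mergeable if some strategy has bounded regret against it.

Pairs decide mergeability in mixable games and in rescaled absolute-loss games, and in no others. In every other convex binary game, every finite simplicial complex is the family of mergeable subpools of some pool. In particular, there are $k$ experts that cannot be merged although any $k-1$ of them can. If the admissible boundary of the game has two adjacent edges, the $k$ experts can be made to force regret of order $\sqrt n$, the largest possible order for bounded losses.

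**Keywords:** Predictive Complexity, Mixability, Static Experts, Legendre Transformation.

## 1 Introduction

This paper is about the smallest obstructions to the existence of predictive complexity. Kalnishkan and Vovk [KV00] show that a non-mixable game has no predictive complexity when signals are allowed. Their central step is Lemma 2, whose argument they credit to Watkins. If a strategy follows the better of any two experts to within a constant, then a knock-out tournament follows the best of any finite pool. Thus two experts always suffice to expose non-mixability.

We ask whether this reduction can be applied to one pool at a time. If every two members of a given pool can be merged, can the whole pool be merged? The tournament gives no answer, because its later rounds merge strategies that do not belong to the pool.

Section 2 contains the definitions. In Section 3, we state a classification of convex binary games (Theorem 1) and deal with the two cases in which the answer is yes: mixable games and rescaled absolute-loss games. In Section 4, we show that in all other cases the mergeable subpools can form any pattern that is closed under taking subsets. In Section 5, we show that for games with two adjacent edges the regret can jump from $O(1)$ to $\Theta(\sqrt n)$ when the last expert is added (Theorem 2). The experts in both constructions never look at the outcomes and never make a dominated prediction. The lower bounds hold even against a learner that knows all their future predictions.

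Earlier results for general games concern the worst pool. Vovk [Vovk98] characterises constant regret, Kalnishkan, Vovk and Vyugin [KVV04] treat the existence of complexity without signals, and Kalnishkan and Vyugin [KVy08] characterise sublinear regret. For a given pool of fixed sequences under absolute loss, the minimax regret has an exact formula [Cov65, CFH+97, CBL99]. The two positive cases of Theorem 1 follow from the Aggregating Algorithm and from that formula. The new results are its third case and Theorem 2.

## 2 Definitions

As in [KV00], a *game* is a non-empty set $S\subseteq(-\infty,+\infty]^2$ of superpredictions that is upward closed, bounded from below, and equal to the closure of its finite part. The point $s$ costs $s_\omega$ when the outcome is $\omega\in\{0,1\}$. The game is *mixable* if its image under $s\mapsto(e^{-\eta s_0},e^{-\eta s_1})$ is convex for some $\eta>0$. Throughout the paper the game is *convex*, that is, $S\cap\mathbb R^2$ is convex.

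We parametrise the game by a Legendre transformation. Put
$$H(p)=\inf_{s\in S\cap\mathbb R^2}\big((1-p)s_0+ps_1\big),\qquad g(\tau)=\max_{0\le p\le1}\big(p\tau+H(p)\big).$$
When predictive complexity exists, $H$ is the function $\tilde f$ of [KV00, Theorem 4]. By separation, a point $s\in\mathbb R^2$ belongs to $S$ if and only if $s_0\ge g(s_0-s_1)$. The finite boundary of $S$ is therefore given by
$$\lambda(\omega,\tau)=g(\tau)-\omega\tau,\qquad \tau\in\mathbb R .$$
The function $g$ is convex, with slopes in $[0,1]$. We write $g'$ for its right derivative.

A prediction $\tau$ is *admissible* if $\lambda(\cdot,\tau)$ is a minimal point of $S$. Admissible predictions form a closed interval $I$, and $0<g'<1$ in its interior. The game is *flat* if $I$ has more than one point and $g$ is affine on $I$. In that case $I$ is bounded, and the game is the absolute-loss game with each of its two losses rescaled and shifted.

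A *strategy* assigns a point of $S$ to every binary string, and $\mathrm{Loss}(x)$ denotes its total loss on $x$. It need not be computable. A *static expert* $i$ is a sequence $\tau_{i,1},\tau_{i,2},\dots\in I$. Its loss is $L_i(x)=\sum_{t\le|x|}\lambda(x_t,\tau_{i,t})$. In the language of [KV00], $k$ static experts are a single sequence of signals from $I^k$.

Let the experts be indexed by $[k]=\{1,\dots,k\}$. A *pool* is a non-empty set $A\subseteq[k]$, and its *regret* is
$$R_n(A)=\inf_{\text{strategies}}\ \max_{|x|=n}\Big(\mathrm{Loss}(x)-\min_{i\in A}L_i(x)\Big).$$
The pool is *mergeable* if some strategy satisfies $\mathrm{Loss}(x)\le\min_{i\in A}L_i(x)+O(1)$ for all $x$. The mergeable pools form a *complex*: a family of non-empty sets that contains all singletons and is closed under taking non-empty subsets.

A *superloss process* is an upper semicomputable function $L$ that vanishes on the empty string $\Lambda$ and satisfies $(L(x0)-L(x),L(x1)-L(x))\in S$ for all $x$. Predictive complexity is a superloss process that is least up to an additive constant.

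Finally, a set $Q\subseteq S\cap\mathbb R^2$ is *$c$-mixable* if the point $\big(-c\ln\sum_j\pi_je^{-s^j_\omega/c}\big)_{\omega=0,1}$ lies in $S$ for all finite families $s^j\in Q$ and all probability vectors $\pi$. The Aggregating Algorithm gives the following guarantee.

**Proposition 1 ([Vovk90]).** *Let finitely many strategies, with losses $\mathrm{Loss}_j$, predict in a $c$-mixable set, and let $w_j>0$. Then some strategy satisfies $\sum_jw_je^{(\mathrm{Loss}(x)-\mathrm{Loss}_j(x))/c}\le\sum_jw_j$ for all $x$.*

## 3 Mergeable Pools

### 3.1 Three Kinds of Games.

**Theorem 1.** *Let $S$ be a convex binary game, and consider static experts.*

*(i) If $S$ is mixable, then every pool is mergeable.*

*(ii) If $S$ is flat, then a pool $A$ is mergeable if and only if $\sum_t(\tau_{i,t}-\tau_{j,t})^2<\infty$ for all $i,j\in A$.*

*(iii) If $S$ is neither mixable nor flat, then for every $k$ and every complex $\mathcal C$ on $[k]$ there are $k$ static experts whose mergeable pools are exactly the members of $\mathcal C$. If $H$ is computable, the experts can be chosen computable.*

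One example of case (iii) is the exponential-loss game, generated by the points $(e^\gamma,e^{-\gamma})$. Another is the abstention game, generated by the convex hull of $(0,1)$, $(1/3,1/3)$ and $(1,0)$.

**Corollary 1.** *Let $S$ be convex, neither mixable nor flat, and let $H$ be computable. For every $k\ge2$ there are $k$ computable static experts with the following property. A superloss process $L\le\min_{i\in A}L_i+O(1)$ exists for every pool $A\ne[k]$, but not for $A=[k]$.*

The corollary follows from Theorem 1 (iii) and Lemma 1 below.

### 3.2 Potentials.

This subsection sets up the standard backward induction. A *potential* is a function $V:\mathbb R^k\to\mathbb R$ that is non-decreasing in each coordinate and satisfies $V(Z+t\mathbf 1)=V(Z)+t$. Every potential is 1-Lipschitz in the maximum norm. We think of $Z_i$ as the learner's regret against expert $i$. The *spread* of $Z$ is $\max_{i,j}|Z_i-Z_j|$, and $\mathbf 1_P$ is the indicator vector of $P\subseteq[k]$.

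A *block* $B$ of length $n$ specifies the admissible predictions of all $k$ experts for $n$ trials. Let $\ell(y)\in\mathbb R^k$ be their losses on $y\in\{0,1\}^n$. During the block the regret vector moves from $Z$ to $Z'=Z+\mathrm{Loss}(y)\mathbf 1-\ell(y)$. Define
$$T_BV(Z)=\inf_{\text{strategies}}\max_yV(Z').$$
For $n=1$ put $V_\omega=V(Z-\ell(\omega))$. A value $t$ can be guaranteed exactly when $(t-V_0,t-V_1)\in S$, so
$$T_BV(Z)=V_0+g(V_1-V_0)=\max_p\big(H(p)+(1-p)V_0+pV_1\big).\tag{1}$$
Induction on $n$ gives three facts.

**(T1)** The operator $T_B$ is monotone, commutes with adding constants, and maps potentials to potentials. For concatenated blocks, $T_{BB'}=T_BT_{B'}$.

**(T2)** If $V$ depends only on the coordinates in $A$, then so does $T_BV$. If, moreover, the experts in $A$ agree throughout $B$, then $T_BV=V$.

**(T3)** If $\xi$ consists of $n$ independent Bernoulli$(p)$ outcomes, then $T_BV(Z)\ge nH(p)+\mathbf EV(Z-\ell(\xi))$.

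**Lemma 1.** *The sequence $R_n(A)$ is non-decreasing, and $A$ is mergeable if and only if it is bounded. If $H$ and the experts are computable, this is also equivalent to the existence of a superloss process $L\le\min_{i\in A}L_i+O(1)$.*

*Proof.* Let $V(Z)=\max_{i\in A}Z_i$. Applying (T2) to each coordinate shows that $T_BV\ge V$ for every $B$. For $n\ge|x|$ put $U_n(x)=T_BV(-L_1(x),\dots,-L_k(x))$, where $B$ consists of trials $|x|+1,\dots,n$. Then $U_n(x)$ is non-decreasing in $n$, starts from $-\min_{i\in A}L_i(x)$, and satisfies $U_n(\Lambda)=R_n(A)$.

Suppose $R_n(A)$ is bounded. By (1) with $p=1/2$ and induction on $|x|$, all the limits $U(x)=\lim_nU_n(x)$ are finite. They satisfy $U(x)=U(x0)+g(U(x1)-U(x0))$. The strategy that plays $\lambda(\cdot,U(x1)-U(x0))$ after $x$ therefore has loss
$$U(\Lambda)-U(x)\le U(\Lambda)+\min_{i\in A}L_i(x).$$
In the computable case $U$ is lower semicomputable. For an integer $K\ge U(\Lambda)$, the function equal to $K-U(x)$ on non-empty strings and to $0$ on $\Lambda$ is the required superloss process.

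Conversely, mergeability clearly bounds $R_n(A)$, and the increments of a superloss process form a strategy. □

Given $c>0$, write
$$a\oplus b=c\ln(e^{a/c}+e^{b/c}),\qquad F_A(Z)=c\ln\sum_{i\in A}e^{Z_i/c}.$$
The potential $F_A$ is convex and satisfies $0\le F_A-\max_{i\in A}Z_i\le c\ln k$. For $j\in A$ and $\kappa\ge c$ we have
$$F_A(Z)\le Z_j+\sum_{i\in A\setminus\{j\}}\big(0\oplus(Z_i-Z_j)\big),\qquad 0\oplus t\le\kappa\ln(1+e^{t/\kappa})\le\kappa e^{t/\kappa}.\tag{2}$$

**Lemma 2.** *Suppose that during a block the experts in $A$ and $J$ further strategies, called helpers, predict in a $c$-mixable set. Let $F_A(Z)=0$ and $\varepsilon>0$. Then some strategy ensures $F_A(Z')\le\varepsilon$ and loses at most $c\ln(J(1+c/\varepsilon))$ more than each helper.*

*Proof.* Apply Proposition 1 with weight $e^{Z_i/c}$ on expert $i$ and weight $\varepsilon/(cJ)$ on each helper. The total weight is $1+\varepsilon/c$. □

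### 3.3 Mixable and Flat Games.

The next lemma is a form of Cover's argument [Cov65].

**Lemma 3.** *Let $a<b$ belong to $I$, and let $\bar g(\tau)=g(a)+p(\tau-a)$ be the chord of $g$ over $[a,b]$. Put $\rho=\max(\bar g-g)$. Suppose that all predictions $\tau_{i,t}$ in a block $B$ of length $n$ are points of $[a,b]$ at which $g=\bar g$. Let $X_i=\sum_t(\xi_t-p)\tau_{i,t}$, where the $\xi_t$ are independent Bernoulli$(p)$. Then every potential $V$ satisfies*
$$\mathbf EV(Z+X)-n\rho\le T_BV(Z)\le\mathbf EV(Z+X).$$

*Proof.* Put $\bar H=g(a)-pa$. Since $H(p)=\inf_\tau(g(\tau)-p\tau)$, we have $\bar H=H(p)+\rho$. Expert $i$ loses $\bar H-(\omega-p)\tau_{i,t}$ on trial $t$, so the lower bound is (T3).

For a single trial, all coordinates of $\ell(0)-\ell(1)$ lie in $[a,b]$, and hence so does $V_1-V_0$. Replacing $g$ by $\bar g$ in (1) bounds $T_BV(Z)$ by $\bar H+(1-p)V_0+pV_1$. This is the upper bound for $n=1$. The general case follows by induction. □

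*Proof of Theorem 1 (i) and (ii).* Part (i) is Proposition 1. In part (ii), Lemma 3 with $[a,b]=I$ and $\rho=0$ gives $R_n(A)=\mathbf E\max_{i\in A}X_i$. As the $X_i$ are centred,
$$\tfrac12\max_{i,j\in A}\mathbf E|X_i-X_j|\le R_n(A)\le\sum_{i,j\in A}\mathbf E|X_i-X_j|.$$
The variance of $X_i-X_j$ is $p(1-p)\sum_{t\le n}(\tau_{i,t}-\tau_{j,t})^2$. If it is bounded, so is $\mathbf E|X_i-X_j|$. Otherwise $\mathbf E|X_i-X_j|\to\infty$ by the central limit theorem, because the summands are bounded. Lemma 1 completes the proof. □

## 4 The Remaining Games

In this section $S$ is neither mixable nor flat. We use two kinds of blocks. Non-mixability provides *tosses*, which add Gaussian noise to the regrets. Non-flatness provides *duels*, after which either two groups of experts are far apart or the learner is well ahead of both. The letters $Y,Y_1,Y_2,\dots$ denote independent standard normal variables.

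### 4.1 Tosses.

**Lemma 4.** *For all $P\subseteq[k]$, $\sigma>0$ and $\varepsilon>0$ there is a block $B$ in which the experts in $P$ agree, the experts outside $P$ agree, and*
$$|T_BV(Z)-\mathbf EV(Z+\sigma Y\mathbf 1_P)|\le\varepsilon$$
*for all potentials $V$ and all $Z$.*

We call this block a *toss* for $P$ with scale $\sigma$ and error $\varepsilon$.

*Proof.* Put $\eta=\varepsilon/(2\sigma^2)$. We claim that $g'$ is differentiable at some interior point $a$ of $I$ where
$$g''(a)<\eta g'(a)(1-g'(a)).$$
Otherwise the monotone function $\ln(g'/(1-g'))$ has derivative at least $\eta$ almost everywhere in $I$. Then $\ln(g'/(1-g'))-\eta\tau$ is non-decreasing. The curve $(e^{-\eta\lambda(0,\tau)},e^{-\eta\lambda(1,\tau)})$, $\tau\in I$, has slope $-e^{\eta\tau}(1-g')/g'$. This slope is non-decreasing in $\tau$, while the abscissa is decreasing. The curve is thus the graph of a concave decreasing function, and $S$ is mixable, a contradiction.

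Let $b=a+\delta$, let $p$ be the slope of the chord over $[a,b]$, and let $n=\lceil\sigma^2/(p(1-p)\delta^2)\rceil$. For $n$ trials the experts in $P$ predict $b$ and the others predict $a$.

In Lemma 3 we have $\rho\le\delta(g'(b)-g'(a))$, so $n\rho<\varepsilon/2$ for small $\delta$. With $\Sigma=\sum_t(\xi_t-p)$ we have $X=a\Sigma\mathbf 1+\delta\Sigma\mathbf 1_P$, and therefore $\mathbf EV(Z+X)=\mathbf EV(Z+\delta\Sigma\mathbf 1_P)$. As $\delta\to0$, the variable $\delta\Sigma$ converges in law to $\sigma Y$ with bounded second moments. Expectations of 1-Lipschitz functions then converge uniformly, so a small $\delta$ works. □

### 4.2 Duels.

We inscribe in $S$ a mixable arc that is tangent to the boundary at one of its ends. Related ideas are exp-concavity [KW99] and the use of abstention to obtain mixability [NZ20].

**Lemma 5.** *There are $u,v\in I$, numbers $D>0$ and $p\in(0,1)$, an integer $c>0$, and a smooth function $\psi$ on $[0,1]$ with the following properties.*

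*(a) $\psi(\theta)=\psi(1-\theta)$, $\psi(0)=0$, $\psi'(0)=D$, and $0<\psi(1/2)<D$.*

*(b) The points $s^\theta$, $0\le\theta\le1$, given by $s^\theta_\omega=(1-\theta)\lambda(\omega,u)+\theta\lambda(\omega,v)-\psi(\theta)$, form a $c$-mixable subset of $S$.*

*(c) Under Bernoulli$(p)$, the expected losses of $u$ and $v$ are $H(p)$ and $H(p)+D$.*

*Proof.* The interval $I$ is not a point, since $S$ is not mixable, and so $g$ is not affine on $I$. Choose interior points $u,v$ at which $g'$ is differentiable and $g'(u)\ne g'(v)$. The function
$$\varphi(\theta)=(1-\theta)g(u)+\theta g(v)-g((1-\theta)u+\theta v)$$
is concave, vanishes at $0$ and $1$, and is positive in between. Exchanging $u$ and $v$ if necessary, assume $D:=\varphi'(0)\le-\varphi'(1)$. Since $D=g(v)-g(u)-g'(u)(v-u)$, property (c) holds with $p=g'(u)$.

Both $\varphi(\theta)$ and $\varphi(1-\theta)$ are at least $D\theta-O(\theta^2)$. Their reciprocals are therefore at most $1/(D\theta)+K$ on $(0,1/2]$, for some $K>0$. Put
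$$\psi=\frac{z}{1+Kz},\qquad z=D\theta(1-\theta).$$
Then (a) holds, and $\psi\le\varphi$, which says that $s^\theta\in S$. Since $\psi''<0$ on $[0,1]$, the functions $\theta\mapsto e^{-s^\theta_\omega/c}$ are concave for large $c$. Jensen's inequality gives (b). □

We fix these objects for the rest of the section, and use this $c$ in $\oplus$ and $F_A$. A *duel* for $P$ is a block in which the experts in $P$ always predict $v$ and the others always predict $u$. A long duel makes the two groups almost irrelevant to each other in the block that follows.

**Lemma 6.** *For every block $B$, every $P\subseteq[k]$ and every $\varepsilon>0$ there is a duel $B_0$ for $P$ with the following property. If $A$ meets both $P$ and its complement, and $V_1=T_BF_{A\cap P}$, $V_2=T_BF_{A\setminus P}$, then*
$$\max(V_1,V_2)\le T_{B_0B}F_A\le (V_1\oplus V_2)+\varepsilon .$$

*Proof.* The left inequality follows from monotonicity and (T2).

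Put $V=T_BF_A$, and let $h$ bound the spread of $\ell(y)$ in $B$. Comparison with a single expert, using (T2), shows that $|T_BF_{A'}-F_{A'}|\le h$ for every pool $A'$. Hence
$$V\le\max(V_1,V_2)+2h+c\ln2 .$$
Suppose $V_1-V_2\ge3h+t$ at $Z$. Then $F_{A\cap P}-F_{A\setminus P}\ge t$ at every point $Z-\ell(y)$, and so $V\le V_1+ce^{-t/c}$ at $Z$. The same holds with the two groups exchanged. Thus there is a constant $K$ such that, at every point,
$$V\le (V_1\oplus V_2)+\varepsilon/2\qquad\text{or}\qquad V\le(V_1+V_2)/2+K.\tag{3}$$

During a duel of length $n$, the quantities $V_1$ and $V_2$ change exactly as the regrets against $v$ and $u$ do. By translation we may assume that $V_1\oplus V_2=0$ at the start. Apply Lemma 2 to these two regrets, with error $\varepsilon/2$ and the constant helper $s^{1/2}$. At the end of the duel,
$$V_1\oplus V_2\le\varepsilon/2,\qquad (V_1+V_2)/2\le c\ln(1+2c/\varepsilon)-n\psi(1/2).$$
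For large $n$, either alternative in (3) gives $V\le\varepsilon$. □

### 4.3 A Block That Harms One Pool.

**Lemma 7.** *Let $N\subseteq[k]$ have at least two elements, and let $h,\varepsilon>0$. There is a block $B$ such that, for every $Z$ of spread at most $h$,*
$$T_BF_N(Z)\ge F_N(Z)+1/\varepsilon,\qquad T_BF_A(Z)\le F_A(Z)+6\varepsilon\quad\text{whenever }N\not\subseteq A .$$

The idea is as follows. One member of $N$ is the leader, and the others are challengers. Duels put all the challengers far behind the leader, and a toss gives them a small chance of recovering together. They are then separated from the leader and tossed against one another. The benefit of these last tosses grows with the number of challengers present. Far out in the Gaussian tail, this benefit multiplies the value of the recovery by an arbitrarily large factor.

*Proof.* Relabel the experts so that $N=\{0,1,\dots,m\}$. It suffices to treat pools $A\subseteq N$, with $5\varepsilon$ in place of $6\varepsilon$, by a block in which all experts outside $N$ copy expert $0$. Indeed, we can then put in front of it the duel for $N$ given by Lemma 6. By (T2), this duel does not affect pools inside $N$, and the whole block does not affect pools disjoint from $N$. Any other pool $A\not\supseteq N$ has value at most
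$$\big((F_{A\cap N}+5\varepsilon)\oplus F_{A\setminus N}\big)+\varepsilon\le F_A+6\varepsilon .$$

If $m=1$, a toss for $\{1\}$ with a large scale is enough. Assume $m\ge2$.

**The block.** Let $r$ be a large number, and put
$$\gamma_j=\tfrac12\mathbf E\max(Y_1,\dots,Y_j),\qquad \zeta=\tfrac14(\gamma_m-\gamma_{m-1})>0,$$
$$\sigma=\exp\big(r^2/2-(\gamma_m-\zeta)r\big),\qquad M=\lceil\sigma r/D\rceil .$$
Asymptotic notation refers to $r\to\infty$, with the game, $k$, $h$ and $\varepsilon$ fixed. The block is $B_1B_2B_3B_4$, where:

- $B_1$ consists of duels of length $M$ for $\{1\},\dots,\{m\}$ in turn;
- $B_2$ is a toss for $\{1,\dots,m\}$ with scale $\sigma$ and error $\varepsilon$;
- $B_4$ consists of tosses for $\{1\},\dots,\{m\}$ in turn, each with scale $\sigma/2$ and error $\varepsilon/m$;
- $B_3$ is the duel for $\{1,\dots,m\}$ that Lemma 6 supplies for $B_4$ and $\varepsilon$.

The pool $\{0\}$ is covered by (T2). For any other $A\subseteq N$, put $C=A\setminus\{0\}$ and
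$$G_C(Z)=\mathbf EF_C\Big(Z+\tfrac\sigma2\sum_{i=1}^mY_i\mathbf 1_{\{i\}}\Big),\qquad W_A=\begin{cases}G_C,&0\notin A,\\ \mathbf E\big[Z_0\oplus(G_C+\sigma Y)\big],&0\in A.\end{cases}$$
Lemmas 4 and 6, together with (T2), give
$$T_{B_2B_3B_4}F_A\le W_A+3\varepsilon,\tag{4}$$
$$T_{B_2B_3B_4}F_N\ge\mathbf E\max\big(Z_0,\,G_{N\setminus\{0\}}+\sigma Y\big)-2\varepsilon .\tag{5}$$

**The pool $N$.** Apply (T3) to $B_1$, with $p$ from Lemma 5 (c). Expert $0$ has expected loss $H(p)$ per trial, and each challenger has total expected loss larger by $MD$. The right-hand side of (5) is convex in $Z$. Jensen's inequality therefore gives
$$T_BF_N(Z)\ge Z_0+\mathbf E(\sigma Y+\sigma\gamma_m-MD-h)^+-2\varepsilon .$$
As $y\to\infty$, we have $\mathbf E(Y-y)^+=\exp(-y^2/2+O(\ln y))$. Here $y=r-\gamma_m+O(1/\sigma)$, so the expectation above equals $\exp(\zeta r+O(\ln r))$ and tends to infinity. Since $Z_0\ge F_N(Z)-h-c\ln k$, the first inequality of the lemma holds for large $r$.

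**Two bounds on $W_A$.** From now on $A\subsetneq N$. The Lipschitz property gives
$$W_A\le\max_{i\in A}Z_i+O(\sigma).\tag{6}$$
A better bound holds when one coordinate is far above the rest. Suppose that $j\in A$, that $Z_j-Z_i\ge\sigma x$ for all other $i\in A$, and that $\gamma_{m-1}+1\le x\le r$. We claim that, for large $r$,
$$W_A(Z)\le Z_j+m\sigma\exp\big(-(x-\gamma_{m-1})^2/2\big).\tag{7}$$

Let $X$ be centred normal with variance at most $\sigma^2$, and let $1\le y\le r$. Inequality (2) with $\kappa=\sigma/y\ge c$ yields
$$\mathbf E[0\oplus(X-\sigma y)]\le\sigma e^{-y^2/2}.\tag{8}$$

If $j=0$, then $|C|\le m-1$, so $G_C\le Z_0-\sigma(x-\gamma_{m-1})+c\ln m$. Now (7) follows from (8) and the inequality $0\oplus(t+c\ln m)\le m\,(0\oplus t)$.

If $j\ne0$, then (2) and (8) give $Z_j\le G_C\le Z_j+(m-1)\sigma e^{-x^2/2}$. When $0\in A$, we also have
$$W_A-G_C=\mathbf E[0\oplus(Z_0-G_C-\sigma Y)]\le\sigma e^{-x^2/2}.$$
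This proves (7).

**The strategy for $B_1$.** Assume by translation that $F_A(Z)=0$. Use Lemma 2 with the $5^m$ helpers that in each duel keep to one point $s^\theta$, where
$$\theta\in\{0,\ r^{-2},\ 1/2,\ 1-r^{-2},\ 1\}.$$
Let $Z'$ be the regret vector after $B_1$. By (4), it remains to show that $W_A(Z')\le2\varepsilon$ for all outcomes.

Let $d_i$ be the loss of $v$ minus the loss of $u$ in the $i$th duel, and let $d_0=0$. Over $B_1$, expert $i$ loses $d_i$ more than expert $0$. For $1\le i\le m$ put
$$\beta_i=\max\big\{0,\ M\psi(r^{-2})-r^{-2}|d_i|,\ M\psi(1/2)-|d_i|/2\big\}.$$
In the $i$th duel the point $s^\theta$ loses $\theta d_i-M\psi(\theta)$ more than $u$. By the symmetry of $\psi$, one of the five choices makes this at most $-d_i^--\beta_i$, where $d^\pm=\max(\pm d,0)$.

Let $j\in A$ maximise $Z'_j$. Since $Z_j\le0$, Lemma 2 gives
$$Z'_j\le\varepsilon,\qquad Z'_j\le O(1)-\sum_{i=1}^m\beta_i-\sum_{i\ne j}d_i^--d_j^+ .\tag{9}$$
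Put $\delta=\psi(1/2)/D\in(0,1)$, $\mu=M\psi(1/2)\ge\delta\sigma r$, and $d=\min_{1\le i\le m}|d_i|$.

*Case 1: $d\le\mu$, or $d_j>\mu$, or $d_i<-\mu$ for some $i\ne j$.* By (9), $Z'_j\le O(1)-\mu/2$. Then (6) gives $W_A(Z')<0$ for large $r$.

Outside Case 1 we have $d>\mu$. Moreover, $d_i\ge d$ for every challenger $i\ne j$, and $d_j\le-d$ if $j\ne0$. Consequently $Z'_j-Z'_i\ge d-h$ for all other $i\in A$.

*Case 2: Case 1 fails and $d<\sigma(r-\zeta)$.* Since $r^2M\psi(r^{-2})\ge\sigma r-O(\sigma/r)$, some $\beta_i$ is at least $\zeta\sigma/(2r^2)$ for large $r$. Combine (9) with (7) for $x=\delta r/2$:
$$W_A(Z')\le O(1)-\frac{\zeta\sigma}{2r^2}+\sigma e^{-\Omega(r^2)}<0 .$$

*Case 3: Case 1 fails and $d\ge\sigma(r-\zeta)$.* Use (7) with $x=r-2\zeta$. By the definition of $\sigma$,
$$W_A(Z')\le\varepsilon+m\exp\big((2\zeta+\gamma_{m-1}-\gamma_m+\zeta)r\big)=\varepsilon+me^{-\zeta r}\le2\varepsilon .$$
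All the estimates are uniform in the outcomes and in $Z$, so a single large $r$ serves. □

*Proof of Theorem 1 (iii).* If $\mathcal C$ contains all pools, take identical experts. Otherwise let $N_1,N_2,\dots$ list every pool outside $\mathcal C$ infinitely often. We build blocks $E_0,E_1,\dots$, each a proper extension of the previous one, such that
$$T_{E_j}F_A(0)<c\ln k+1\quad(A\in\mathcal C),\qquad T_{E_j}F_{N_j}(0)>j\quad(j\ge1).\tag{10}$$
The empty block serves as $E_0$. Given $E_{j-1}$, let $h$ bound the spread of its loss vectors. Append the block of Lemma 7 for $N_j$ and $h$. No member of $\mathcal C$ contains $N_j$, so (10) holds if $\varepsilon$ is small enough.

In the limit we obtain $k$ static experts. By (10) and Lemma 1, a pool is mergeable if and only if it belongs to $\mathcal C$.

Now suppose $H$ is computable. Then so is $g$. The rational interior points of $I$ can be enumerated, since they are characterised by $g(\tau)>H(0)$ and $g(\tau)-\tau>H(1)$. By (1), the quantities in (10) are computable continuous functions of the predictions. The inequalities in (10) are strict, so an extension using only rational interior points exists at every step and can be found by search. □

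## 5 The Size of the Regret

Theorem 1 does not say how fast the regret of a non-mergeable pool grows. When all predictions lie in a bounded interval, exponential weighting gives $R_n(A)=O(\sqrt n)$ for every pool [CBL06, Chapter 2]. We show that bounded regret against all smaller pools need not improve this order at all.

**Theorem 2.** *Let $S$ be a convex binary game. Suppose that, for some $\tau_0$ and $a>0$, the function $g$ has constant slope $p$ on $[\tau_0-a,\tau_0]$ and constant slope $q$ on $[\tau_0,\tau_0+a]$, where $0<p<q<1$. Then for every complex $\mathcal C$ on $[k]$ there are static experts with predictions in $[\tau_0-a,\tau_0+a]$ such that*
$$R_n(A)=O(1)\quad\text{if }A\in\mathcal C,\qquad R_n(A)=\Theta(\sqrt n)\quad\text{if }A\notin\mathcal C .$$

The hypothesis holds for the abstention game. More generally, it holds whenever the admissible boundary is a polygonal line with at least two edges.

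*Proof.* Adding a constant to the loss on outcome $1$ changes no regret, so assume $\tau_0=0$. We may also assume that some pool lies outside $\mathcal C$. For such a pool $N$, of size $m\ge2$, put
$$\gamma^-=a\sqrt{p(1-p)}\,\mathbf E\max(0,Y_1,\dots,Y_{m-1}),\qquad\gamma^+=a\sqrt{p(1-p)}\,\mathbf E\max(Y_1,\dots,Y_m).$$
Jensen's inequality in $Y_m$ is strict here, so we can fix numbers with $\gamma^-<\alpha<\beta<\gamma^+$.

**The block.** For large $n$, the block $B(N,n)$ has two parts.

- The first consists of $k$ duels of length $n$. In the $i$th, expert $i$ predicts $v=\beta n^{-1/2}/(q-p)$ and the others predict $u=-n^{-1/4}$.
- The second contains, for each $i\in N$, a run of $n$ trials in which expert $i$ predicts $0$ and the others predict $-a$.

By Lemma 3 with $\rho=0$, the second part transforms $V$ exactly into $\mathbf EV(Z+X)$. Here the $X_i$ with $i\in N$ are independent copies of $a\sum_{t\le n}(\xi_t-p)$, and the other $X_i$ vanish. We have dropped a centred term common to all coordinates.

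**A mixable set.** For weights $\pi_u,\pi_v\ge0$ with sum $1$, we have
$$\pi_ug(u)+\pi_vg(v)-g(\pi_uu+\pi_vv)=(q-p)\min(\pi_u|u|,\pi_vv).\tag{11}$$
Put $\theta=|u|/(|u|+v)=1-O(n^{-1/4})$ and
$$w_\omega=(1-\theta)\lambda(\omega,u)+\theta\lambda(\omega,v)-\alpha n^{-1/2}=\lambda(\omega,0)+(\theta\beta-\alpha)n^{-1/2}.$$
We claim that, for large $n$, the points $\lambda(\cdot,u)$, $\lambda(\cdot,v)$ and $w$ form a $c$-mixable set, with $c$ independent of $n$.

Let $s$ take these three values with probabilities $\pi_u,\pi_v,\pi_w$. Put $\pi^*=\pi_w+\min(\pi_u,\pi_v)$ and $\zeta=(\beta-\alpha)/2$. By (11) and the convexity of $S$, the point $\mathbf Es$ stays in $S$ when both coordinates are lowered by $\zeta n^{-1/2}\pi^*$.

In each coordinate the three points are within $2n^{-1/4}$ of one another. Taking the second moment about the more probable of the first two gives $\operatorname{Var}s_\omega\le4n^{-1/2}\pi^*$. For $c\ge2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ yields
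$$-c\ln\mathbf Ee^{-s_\omega/c}\ge\mathbf Es_\omega-\operatorname{Var}(s_\omega)/c .$$
Thus any $c\ge\max(2,4/\zeta)$ works. Fix one $c$ that serves for all $N\notin\mathcal C$, and use it in $\oplus$ and $F_A$.

**Pools in $\mathcal C$.** We show that, for large $n$,
$$T_{B(N,n)}F_A\le F_A+2/n\quad\text{everywhere, if }N\not\subseteq A.\tag{12}$$
Let $F_A(Z)=0$. During the duels use Lemma 2 with $\varepsilon=1/n$ and the $3^k$ helpers that keep to one of the three points in each duel. Let $Z'$ be the resulting regret vector, and let $d_i$ be the loss of $v$ minus the loss of $u$ in the $i$th duel. For $i\in A$ and $l\ne i$ we obtain
$$Z'_i\le1/n,\qquad Z'_i\le-(1-\theta)d_i-\alpha\sqrt n+O(\ln n),\qquad Z'_i\le d_l+O(\ln n).$$
The second bound comes from the helper that plays $w$ in duel $i$. The third comes from the helper that plays $v$ in duels $i$ and $l$. Both helpers play $u$ elsewhere.

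Suppose first that $d_i\ge-n^{5/8}$ for all $i\in A$. Then $Z'_i\le-\alpha\sqrt n+O(n^{3/8})$ for all $i\in A$. The pool $A$ contains at most $m-1$ members of $N$, so the central limit theorem gives $\mathbf E\max_{i\in A}X_i\le(\gamma^-+o(1))\sqrt n$. Hence $\mathbf EF_A(Z'+X)<0$.

Suppose instead that $d_l<-n^{5/8}$ for some $l\in A$. Then $Z'_l\le1/n$, and $Z'_i\le-n^{5/8}/2$ for the other $i\in A$. Monotonicity and (2) with $\kappa=\sqrt n$ give
$$\mathbf EF_A(Z'+X)\le\frac1n+\sqrt n\,e^{-n^{1/8}/2}\sum_{i\ne l}\mathbf Ee^{(X_i-X_l)/\sqrt n}\le\frac2n,$$
because the expectations in the sum are bounded by Hoeffding's lemma. This proves (12).

Let $N_1,N_2,\dots$ run periodically through the pools outside $\mathcal C$. Concatenate the blocks $B(N_j,b^{2j})$, where $b$ is a large integer. By (12) and Lemma 1, every $A\in\mathcal C$ satisfies $R_n(A)\le c\ln k+2\sum_jb^{-2j}$ for all $n$.

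**Pools outside $\mathcal C$.** Let all outcomes be independent Bernoulli$(p)$. The predictions $u$, $0$ and $-a$ have expected loss $H(p)$, while $v$ has expected loss $H(p)+(q-p)v$. So in block $l$ every expert exceeds the optimal expected loss by exactly $\beta(N_l)b^l$.

Let $t_j$ be the time at which block $j$ ends. Apply (T3) to the first $t_j$ trials. Then apply Jensen's inequality to all outcomes except those in the second part of block $j$. The central limit theorem gives
$$R_{t_j}(N_j)\ge\big(\gamma^+(N_j)-\beta(N_j)-o(1)\big)b^j-\frac{\max_N\beta(N)}{b-1}\,b^j .$$
If $b$ is large enough, the right-hand side is $\Omega(b^j)$.

We have $t_j=\Theta(b^{2j})$, each pool outside $\mathcal C$ recurs with a fixed period, and $R_n$ is non-decreasing. Therefore $R_n(N)=\Omega(\sqrt n)$ for every $N\notin\mathcal C$. The matching upper bound was recalled before the theorem. □

*Remark 1.* The lower bound in Theorem 2 holds in expectation for a single coin whose bias is known to the learner. The bounded regret for pools in $\mathcal C$ holds on every sequence of outcomes. For the other games of Theorem 1 (iii), we have proved only that the regret of a pool outside $\mathcal C$ is unbounded.
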